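# Compressive Sensing from the Saturated Measurements Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

When compressive measurements are recorded in a finite number of bits, those that saturate are usually discarded or appended to the recovery problem as inequality constraints. We ask what these constraints achieve when all *unsaturated* measurements are discarded instead. For a Gaussian matrix and a sparse signal with nonzeros of comparable size, we show that $\ell_1$ minimization then has error asymptotic to an explicit constant times $S\log(N/S)/M$. For general sparse signals we find a sharp threshold for consistency in terms of the ratio of the $\ell_1$ and $\ell_2$ norms, and the exact worst-case angular error, which decays only logarithmically. Adding an $\ell_2$ norm to the objective restores the fast rate for every sparse signal. We deduce that the standard saturation-consistent decoder, whose known error bound does not decay, has error of order $1/M$ in typical cases, and we compute its best saturation ratio.

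## 1. Introduction

We study the recovery of an $S$-sparse signal $x^*\in\mathbb R^N$ from $y=Q(\Phi x^*)$, where $\Phi\in\mathbb R^{M\times N}$ and $Q$ is a uniform quantizer with $B\ge2$ bits and interval $\Delta$. With $G=2^{B-1}\Delta$, the map $Q$ rounds each entry to the nearest of
$$\pm\tfrac{\Delta}{2},\ \pm\tfrac{3\Delta}{2},\ \dots,\ \pm\left(G-\tfrac{\Delta}{2}\right).$$
Put $\tau:=G-\Delta$. Following Liu and Wright [9], we split the rows $\phi_i^T$ of $\Phi$ into two groups.

- The saturated part $\bar\Phi$ consists of the $\bar M$ rows with $|\phi_i^Tx^*|\ge\tau$, each multiplied by the sign of its measurement.
- The unsaturated part $\tilde\Phi$ consists of the other $\tilde M$ rows, whose recorded values form $\tilde y$.

The saturation-consistent decoder of Laska et al. [8] is
$$\min_x\ \|x\|_1\quad\text{s.t.}\quad\|\tilde\Phi x-\tilde y\|\le\epsilon\Delta,\quad\bar\Phi x\ge\tau\mathbf 1,\tag{L2}$$
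and the alternative proposed in [9] is
$$\min_x\ \tfrac12\|\tilde\Phi x-\tilde y\|^2+\lambda\Delta\|x\|_1\quad\text{s.t.}\quad\|\tilde\Phi x-\tilde y\|_\infty\le\tfrac\Delta2,\quad\bar\Phi x\ge\tau\mathbf 1.\tag{LASSO∞}$$
The known error bound for **L2** is $O(\Delta)$. The bound for **LASSO∞**, under a stochastic model of the rounding errors, is $O(\Delta\sqrt{S\log N/M})$. Neither analysis draws any benefit from the saturation constraints.

To find out what these constraints contribute, we keep them and delete everything else:
$$\min_x\ \|x\|_1\quad\text{s.t.}\quad\bar\Phi x\ge\tau\mathbf 1.\tag{SAT}$$
This linear program has no tuning parameter. It does not even use the fact that the other measurements failed to saturate. We also consider the variant
$$\min_x\ \|x\|_1+\sqrt S\,\|x\|\quad\text{s.t.}\quad\bar\Phi x\ge\tau\mathbf 1.\tag{SAT2}$$

For Gaussian $\Phi$ and $\|x^*\|=1$, the answer is governed by
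$$\delta:=\frac{S\log(N/S)}{M}\qquad\text{and the flatness}\qquad\kappa:=\frac{\|x^*\|_1}{\sqrt S}\in(0,1].$$
When $\kappa$ is bounded below, **SAT** has error $O(\delta)$, and we identify the error vector to first order. The guarantee of consistency ends sharply at $\kappa=\tau/\sqrt{2\log(1/\delta)}$. The error of **SAT2** is $O(\delta)$ regardless of flatness.

These results change the comparison between the two earlier formulations. In typical cases **L2** has exactly the same solutions as **SAT**, so its error is of order $\delta$. On the other hand, when the errors come from actual rounding, **LASSO∞** with the value of $\lambda$ analyzed in [9] is generally inconsistent in high dimensions.

### 1.1. Related Work

Laska et al. [8] observe experimentally that a substantial amount of saturation is beneficial. The survey [2, Section 3.3] reports that the best ratio often exceeds 20%. Foucart and Needham [5] and Banerjee et al. [1] prove guarantees for clipped measurements, using the unsaturated values.

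Moshtaghpour et al. [10] bound the error of $\ell_1$ minimization under all quantization constraints by $O(M^{-1/4})$. Chen and Yuan [4] reach $S/M$ up to logarithms, uniformly over signals, by nonconvex projected gradient descent. No uniform guarantee can improve on $2^{-B}S/M$ [2]. These decoders use observations on both sides of each threshold.

**SAT** is a maximum $\ell_1$-margin classifier for Gaussian data from which a slab has been removed. The closest analysis is that of Stojanovic, Donhauser, and Yang [12], who remove no slab. They obtain the tight rate $(\|x^*\|_1^2/M)^{1/3}$, up to logarithms, and conclude that the classifier does not adapt to sparsity. In our setting it does adapt, and a large $\ell_1$ norm helps. We borrow from [12, 15] the strategy of applying Gaussian comparison [7, 14] twice, first to the optimal value and then to the nearly optimal points.

The scale bias of least squares under nonlinear observations, which underlies our result for **LASSO∞**, is well known; see [13]. The objective of **SAT2** is a relative of the elastic net [17].

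### 1.2. Notation

We write $\|\cdot\|$ for the $\ell_2$ norm, $T$ for the support of $x^*$, and $\hat x$ for a solution of the formulation under discussion. With $\kappa':=\sqrt{1-\kappa^2}$, define a unit vector $u\perp x^*$ by
$$\operatorname{sign}(x^*)/\sqrt S=\kappa x^*+\kappa'u,$$
taking $u=0$ if $\kappa=1$. The variable $Z$ is standard normal, $\varphi$ is its density, and $m_k(t):=\mathbb E(Z-t)_+^k$.

Asymptotic statements concern sequences of problems with $B$ and $\Delta$ fixed, $N/S\to\infty$, and $\delta\to0$. The sparsity may be bounded or growing. "With high probability" (w.h.p.) means with probability tending to one. All statements about $\hat x$, including $o_P$ estimates, hold uniformly over the solution set.

### 1.3. Organization

Section 2 analyzes **SAT** and **SAT2**. Section 3 gives the consequences for **L2** and **LASSO∞**, and Section 4 concludes. The proofs are in the appendix.

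## 2. Analysis

The following assumption is in force throughout.

**Assumption 1.** The entries of $\Phi$ are independent standard normal variables. The signal $x^*$ is deterministic, has exactly $S\le N/3$ nonzeros, and satisfies $\|x^*\|=1$.

The last condition only fixes the units of $\Delta$ and $\tau$. None of the decoders uses it.

### 2.1. Estimation Error Bounds

Our first result is nonasymptotic and holds for any $\tau>0$.

**Theorem 1.** *There is a constant $C$, depending only and continuously on $\tau$, such that each of the following holds with probability at least $1-4(S/N)^S$.*

*(a) Suppose that $E:=C\kappa^{-5}e^{\tau^2/(2\kappa^2)}\delta\le1$. For every $\eta\ge0$ and every $x$ with $\bar\Phi x\ge\tau\mathbf 1$ and $\|x\|_1\le(1+\eta)\|x^*\|_1$,*
$$\|x-x^*\|\le\max\{E,\ 5\eta/\kappa^2\}.$$

*(b) Suppose that $C\delta\le1$. Every solution of **SAT2** satisfies $\|\hat x-x^*\|\le C\delta$.*

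Part (a) with $\eta=0$ applies to **SAT**. It also applies after adding any constraints that $x^*$ satisfies, and hence to **L2**.

The parameter $\eta$ gives robustness. Suppose that each measurement is perturbed arbitrarily, by at most $\sigma\le\tau/2$, before quantization. Solve **SAT** with $\tau-\sigma$ in place of $\tau$. Then $x^*$ is feasible, and $\frac{\tau+\sigma}{\tau-\sigma}\hat x$ satisfies the noiseless constraints at level $\tau+\sigma$. The error is therefore $O(\delta+\sigma)$ when $\kappa$ is bounded below.

Our main theorem gives the exact error.

**Theorem 2.** *Suppose that $\kappa\to\kappa_0>0$ and that, for each fixed $K$,*
$$\#\{j\in T:\ |x_j^*|\le K\delta/\sqrt S\}=o(S).\tag{1}$$
*If $\kappa_0<1$, let $t$ be the unique root of*
$$\frac{2m_1(t)}{m_2(t)}=\frac{\tau\sqrt{1-\kappa_0^2}}{\kappa_0},\tag{2}$$
*and set*
$$\rho_*:=\frac{4\kappa_0^2\,m_3(t)}{3\tau^2\varphi(\tau)\,m_2(t)^2},\qquad\alpha_*:=\frac{t\rho_*}{\tau}.$$
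*If $\kappa_0=1$, set $\rho_*:=0$ and $\alpha_*:=-4/(3\tau^3\varphi(\tau))$. Then the solutions of **SAT** satisfy*
$$\|\hat x-x^*-\delta(\alpha_*x^*-\rho_*u)\|=o_P(\delta).$$
*In particular,*
$$\|\hat x-x^*\|=\Big(\sqrt{\alpha_*^2+\rho_*^2}+o_P(1)\Big)\frac{S\log(N/S)}{M}.\tag{3}$$

The exponential factor in Theorem 1(a) is necessary. Amplifying a feasible point preserves feasibility and creates slack. If the signal has one large entry and many small ones, **SAT** can amplify the large entry cheaply and use the slack to delete the small ones.

**Theorem 3.** *Let $\kappa_c:=\tau/\sqrt{2\log(1/\delta)}$, and let $\hat x$ solve **SAT**.*

*(a) For every sequence of signals, $\angle(\hat x,x^*)\le(1+o_P(1))\kappa_c$.*

*(b) Suppose that $\log(1/\delta)=o(S)$, and fix $c\in(0,1)$. There are signals with $\kappa\sim c\kappa_c$ for which*
$$\angle(\hat x,x^*)\ge(c-o_P(1))\kappa_c,\qquad\hat x^Tx^*\ge\frac1{1-c}-o_P(1).$$

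If $\kappa\ge c\kappa_c$ with $c>1$, Theorem 1 bounds the error by $\delta^{1-1/c^2+o(1)}\to0$. Thus, in the regime of part (b), $\kappa_c$ is both the sharp flatness threshold for guaranteed consistency and the exact worst-case angular error.

### 2.2. Evaluating the Constants

The constant in (3) depends on the quantizer only through $\tau$. The best saturation ratio $\mathbb P(|Z|\ge\tau)$ is therefore independent of the number of bits.

- If the nonzeros have equal magnitude, the constant is $4/(3\tau^3\varphi(\tau))$. Its minimum, about $2.88$, is attained at $\tau=\sqrt3$. The saturation ratio is then about $8.3\%$.
- If the nonzeros are independent Gaussians, normalized, and $S\to\infty$, then (1) holds in probability and $\kappa_0=\sqrt{2/\pi}$. Numerical evaluation of (3) gives a minimum of about $3.5$ near $\tau=1.3$. The saturation ratio is then about $20\%$.

The second ratio is of the size reported in [2]. The comparison is only qualitative, since our remainder terms decay logarithmically in $N/S$.

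## 3. Comparison of Formulations

Let $\xi:=\tilde\Phi x^*-\tilde y$. We allow any $\epsilon$, possibly random, for which $x^*$ is feasible in **L2**, and define
$$\zeta:=\frac{\epsilon\Delta-\|\xi\|}{\sqrt M}\ge0,\qquad b:=\mathbb E\big[Z(Z-Q(Z))\mathbf 1_{|Z|<\tau}\big].$$
Most experiments in [9] use $\zeta=0$. For the always valid choice $\epsilon=\sqrt{\tilde M}/2$, the slack $\zeta$ tends to a positive constant.

Integration by parts on each cell shows that $b$ equals $\int_{-\tau}^\tau\varphi$ minus its trapezoidal approximation with step $\Delta$. Hence $b>0$ when $\tau\le1$, by concavity. For any fixed $\tau$ we have $b=\Delta^2\tau\varphi(\tau)/6+O(\Delta^4)$, so $b>0$ for all large $B$.

**Theorem 4.** *The following hold with high probability.*

*(a) Under the hypotheses of Theorem 2, **L2** and **SAT** have the same solutions if either $\zeta/\delta\to\infty$ in probability or $b\alpha_*<0$.*

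*(b) If $b>0$, the error of **L2** is at most $\max\{C\delta,\,2\Delta\zeta/b\}$ for every sequence of signals. For the signals of Theorem 3(b), it is at least $\min\{\zeta/2,c\}$.*

*(c) If the saturation constraints are deleted from **L2**, the error is at least $\min\{\zeta/2,1\}$ for every sequence of signals.*

For example, take $\epsilon=\sqrt{\tilde M}/2$ and either class of signals in Section 2.2. Deleting the unsaturated measurements from **L2** changes nothing. Deleting the saturated ones raises the error from order $\delta$ to a constant.

**Theorem 5.** *Fix $c,\pi_0\in(0,1)$, and suppose that $b\ne0$ and $M\le N^{1-c}$. As in [9], let $\lambda=\sqrt{2\log(2N/\pi_0)}\,f_{\max}$, where $f_{\max}$ is the largest column norm of $\tilde\Phi$. There is a constant $c'>0$ such that w.h.p. every solution of **LASSO∞** has $\|\hat x-x^*\|\ge c'$.*

The consistency proof in [9] treats the rounding errors as centered given the matrix. Actual rounding errors are correlated with the matrix, and $b$ measures that correlation. Our constant $c'$ is small for a fine quantizer, so the effect need not be visible at moderate sizes. Asymptotically, however, the comparison made in [9] for $M=S(\log N)^2$ is reversed under the hypotheses of Theorems 2 and 5: **L2** is consistent and **LASSO∞** is not.

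## 4. Conclusion

The saturated measurements alone determine a sparse signal to accuracy $O(S\log(N/S)/M)$ through a convex program. Plain $\ell_1$ minimization achieves this rate when the flatness is bounded below, with a constant that determines the best saturation level. Our results concern a fixed, exactly sparse signal and a Gaussian matrix. We have not treated uniform recovery or other ensembles.

## Appendix A

Decompose each $h\in\mathbb R^N$ as $h=ax^*+w$ with $w\perp x^*$, and put
$$r:=\|w\|,\qquad s:=\max\{r,-a\},\qquad\ell:=\sqrt{2\log(N/S)}.$$
Note that $w_{T^c}=h_{T^c}$ and $\ell^2S=2M\delta$. Convexity of the absolute value gives
$$f(h):=\frac{\|x^*+h\|_1-\|x^*\|_1}{\sqrt S}\ \ge\ \kappa a+\kappa'u^Tw+\frac{\|h_{T^c}\|_1}{\sqrt S}.\tag{A.1}$$
In particular, $f(h)\le0$ implies $\|h_{T^c}\|_1\le\sqrt S\min\{2s,\|h\|\}$.

Call $h$ *feasible* if $\bar\Phi(x^*+h)\ge\tau\mathbf 1$. The feasible set is convex and contains $0$. Let $z:=\bar\Phi x^*$, let $g\in\mathbb R^{\bar M}$ and $\gamma\in\mathbb R^N$ be fresh independent standard Gaussian vectors, and define
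$$q:=\tau\mathbf 1-(1+a)z+rg,\qquad R(a,r):=\|q_+\|.$$

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^N$ be deterministic and closed.*

*(a) $\mathbb P(\mathcal U\text{ contains a feasible point})\le2\,\mathbb P\big(R(a,r)\le(\gamma^Tw)_+\text{ for some }h\in\mathcal U\big)$.*

*(b) If $\mathcal U$ is convex, then $\mathbb P(\mathcal U\text{ contains no feasible point})\le2\,\mathbb P\big(R(a,r)>\gamma^Tw\text{ for all }h\in\mathcal U\big)$.*

*Proof.* We use the Gaussian min-max theorem [14, Theorem 3]. Let $H$ be a standard Gaussian matrix, let $\psi$ be continuous, and let $p,\mu$ range over compact sets. Put
$$V=\min_p\max_\mu\ \mu^THp+\psi(p,\mu),\qquad V'=\min_p\max_\mu\ \|p\|g^T\mu-\|\mu\|\gamma^Tp+\psi(p,\mu).$$
The theorem states that $\mathbb P(V<c)\le2\mathbb P(V'\le c)$ for all $c$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(V>c)\le2\mathbb P(V'\ge c)$.

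By monotone limits we may assume that $\mathcal U$ is compact. Condition on $\Phi x^*$. The restriction of $\bar\Phi$ to $(x^*)^\perp$ then has the law of the restriction of $-H$. Apply the theorem with
$$p=w+\varepsilon ax^*\ \ (h\in\mathcal U),\qquad\mu\ge0,\ \|\mu\|\le1,\qquad\psi=\mu^T(\tau\mathbf 1-(1+a)z).$$
For $\varepsilon>0$, the scalar $a$ is a linear function of $p$. Let $\varepsilon\downarrow0$ and then $c\downarrow0$. The limiting values, which have $p=w$ and are nonnegative, satisfy $\mathbb P(V=0)\le2\mathbb P(V'=0)$. In the convex case they also satisfy $\mathbb P(V>0)\le2\mathbb P(V'>0)$.

Now $V=0$ exactly when $\mathcal U$ contains a feasible point. The inner maximum in $V'$ is $\max_\mu(\mu^Tq-\|\mu\|\gamma^Tw)$. It vanishes if $R\le\gamma^Tw$. Conversely, if it vanishes then $R\le(\gamma^Tw)_+$, as we see by taking $\mu=q_+/R$ when $R>0$. ∎

A similar reduction appears in [12]. Part (a) of the next lemma is a standard width estimate; compare [3].

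**Lemma 2.** *Let $W^2:=\|\gamma_T\|^2+\sum_{j\notin T}(|\gamma_j|-\ell)_+^2$.*

*(a) For all $p$, we have $|\gamma^Tp|\le\ell\|p_{T^c}\|_1+W\|p\|$. Moreover, $\mathbb EW^2\le2S$ and $\mathbb P(W>2\ell\sqrt S)\le(S/N)^S$.*

*(b) There is a vector $v=v(\gamma)$, supported on $T^c$, such that $\|v\|_1=\sqrt S$, the norm $\|v\|$ is deterministic and tends to zero, and $\gamma^Tv\ge(1-o_P(1))\ell\sqrt S$.*

*Proof.* (a) The number $W$ is the distance from $\gamma$ to $\{\gamma':\gamma'_T=0,\ \|\gamma'\|_\infty\le\ell\}$, which gives the first claim. Since $\varphi(t+y)\le e^{-t^2/2}\varphi(y)$ for $t,y\ge0$,
$$\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}.\tag{A.2}$$
Thus $\mathbb EW^2\le2S\le\ell^2S$. Gaussian concentration for the 1-Lipschitz function $W$ gives the tail bound.

(b) Let $k=\lceil S\ell\rceil$. Set $v_j=\operatorname{sign}(\gamma_j)\sqrt S/k$ at the $k$ largest $|\gamma_j|$ with $j\notin T$, and $v_j=0$ elsewhere. Then $\|v\|^2=S/k\to0$. For fixed $\eta\in(0,1)$, the number of $j\notin T$ with $|\gamma_j|\ge(1-\eta)\ell$ is binomial with mean
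$$S\exp\big((2\eta-\eta^2)\ell^2/2+O(\log\ell)\big)\gg k.$$
It therefore exceeds $k$ w.h.p. ∎

**Lemma 3.** *For $\beta\ge0$, define the cone*
$$\mathcal K_\beta:=\{h:\ \tau a\le\beta r,\ \ \|h_{T^c}\|_1\le3\sqrt S\,s\}.$$
*There is a constant $C_0$, depending only and continuously on $\tau$, with the following property. If $E_\beta:=C_0(1+\beta)^5e^{\beta^2/2}\delta\le1$, then with probability at least $1-4(S/N)^S$ every feasible $h\in\mathcal K_\beta$ has $\|h\|\le E_\beta$.*

*Proof.* Put $\theta=1/(1+\beta)$, $\tau_0=\min\{\tau,1\}$, $s_0=\theta\tau_0E_\beta/2$, and $d=\theta\tau_0s_0/4$. Consider the index set
$$I:=\{i:\ z_i\le\tau+d,\ \ g_i\ge\beta+\theta\}.$$
Since $(\beta+2\theta)^2\le\beta^2+8$, its cardinality is binomial with mean at least
$$M\cdot2d\,\varphi(\tau+1)\cdot\theta\varphi(\beta+2\theta)\ \ge\ c_\tau C_0M\delta/\theta^2,$$
where $c_\tau>0$ is continuous in $\tau$. Choose $C_0=401/(c_\tau\tau_0^2)$. By Chernoff's inequality, $|I|>200M\delta/(\theta\tau_0)^2$ except with probability at most $e^{-M\delta}=(S/N)^S$.

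Let $h\in\mathcal K_\beta$ have $s=s_0$, and let $i\in I$. If $r=s_0$, then $a\le\beta s_0/\tau\le1$, so
$$q_i\ge\tau-(1+\beta s_0/\tau)(\tau+d)+s_0(\beta+\theta)\ge\theta s_0-2d\ge2d.$$
Otherwise $a=-s_0$, and $q_i\ge\tau s_0-d\ge2d$. Hence, for all such $h$ simultaneously,
$$R^2\ge4d^2|I|>50M\delta s_0^2=(5\ell\sqrt S\,s_0)^2.$$
By Lemma 2(a), all these $h$ also satisfy $|\gamma^Tw|\le5\ell\sqrt S\,s_0$, except with probability $(S/N)^S$.

Lemma 1(a) now shows that, with the stated probability, no feasible $h\in\mathcal K_\beta$ has $s=s_0$. By scaling toward $0$, none has $s\ge s_0$. Finally, on $\mathcal K_\beta$ we have $\|h\|\le r+|a|\le2s/(\theta\tau_0)$. ∎

**Lemma 4.** *Let $\Gamma(\alpha,\rho):=\frac13\varphi(\tau)\,\mathbb E(\rho Z-\tau\alpha)_+^3$. Then, uniformly on compact subsets of $\mathbb R^2$,*
$$\frac{R(\delta\alpha,\delta\rho)}{\delta\ell\sqrt S}\to\sqrt{\Gamma(\alpha,\rho)}\quad\text{in probability.}$$

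*Proof.* Write $R^2=\sum_{i=1}^MX_i^2$ with i.i.d. $X_i\ge0$, where the unsaturated rows contribute zero. Substitute $z_i=\tau+\delta y$ and use dominated convergence to obtain, for $k=2,4$,
$$\begin{aligned}\mathbb EX_i^k&=2\delta^{k+1}\int_0^\infty\varphi(\tau+\delta y)\,\mathbb E\big(\rho Z-\tau\alpha-(1+\delta\alpha)y\big)_+^k\,dy\\&=\delta^{k+1}\Big(\tfrac{2\varphi(\tau)}{k+1}\,\mathbb E(\rho Z-\tau\alpha)_+^{k+1}+o(1)\Big).\end{aligned}$$
So $R^2/(2M\delta^3)$ has mean $\Gamma+o(1)$ and variance $O(1/(M\delta))=o(1)$. This proves pointwise convergence. For convex random functions on $\mathbb R^2$, pointwise convergence in probability to a finite deterministic limit is uniform on compact sets [11]. Since $R$ is convex, the claim follows. ∎

**Lemma 5.** *Let $\kappa_0'=\sqrt{1-\kappa_0^2}$. If $\kappa_0<1$, equation (2) has a unique root. For every $\kappa_0\in(0,1]$, the function*
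$$J(\alpha,\rho):=\kappa_0\alpha-\kappa_0'\rho+\sqrt{\Gamma(\alpha,\rho)}$$
*has the unique minimizer $(\alpha_*,\rho_*)$ on $\mathbb R\times[0,\infty)$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[Z(Z-t)_+^2]=2m_1(t)$, and hence $2m_1(t)/m_2(t)\ge t$. The ratio tends to $0$ as $t\to-\infty$, so (2) has a root when $\kappa_0<1$. In that case put $U=\kappa_0(Z-t)_+^2/(\tau m_2(t))$. If $\kappa_0=1$, put $U=1/\tau$. In both cases $\mathbb EU=\kappa_0/\tau$ and $\mathbb E[ZU]=\kappa_0'$.

Let $Y=\rho Z-\tau\alpha$ and $n=\|Y_+\|_{L^3}$. Hölder's inequality yields
$$J=-\mathbb E[UY]+\sqrt{\varphi(\tau)/3}\;n^{3/2}\ \ge\ -\|U\|_{L^{3/2}}\,n+\sqrt{\varphi(\tau)/3}\;n^{3/2}.$$
The right side is uniquely minimized at $n_*=4\|U\|_{L^{3/2}}^2/(3\varphi(\tau))$. The function $J$ attains that minimum exactly when $Y_+$ is the multiple of $\sqrt U$ with $L^3$ norm $n_*$. This happens exactly at $(\alpha_*,\rho_*)$. Since $t=\tau\alpha_*/\rho_*$, the root is unique as well. ∎

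**Lemma 6.** *(a) W.h.p., $\|\Phi h\|\le2\sqrt M\|h\|$ for all $h$ with $f(h)\le0$.*

*(b) Uniformly in $h\in\mathbb R^N$,*
$$|\xi^T\tilde\Phi h-Mba|\le\tfrac12\Delta\ell\sqrt{\tilde M}\,\|h_{T^c}\|_1+o_P(M)\|h\|.$$
*When $f(h)\le0$, the whole right side is $o_P(M)\|h\|$.*

*Proof.* (a) For any set of unit vectors, $\mathbb E\sup\|\Phi h\|\le\sqrt M+\mathbb E\sup\gamma^Th$ [7]. Over unit vectors with $\|h_{T^c}\|_1\le\sqrt S$, Lemma 2(a) bounds the last term by $2\ell\sqrt S=o(\sqrt M)$. Gaussian concentration completes the proof.

(b) The law of large numbers gives $\xi^T\tilde\Phi x^*=M(b+o_P(1))$. Since $\xi$ is determined by $\Phi x^*$, we may write $\xi^T\tilde\Phi w=\|\xi\|\gamma^Tw$ for all $w\perp x^*$, with $\gamma$ standard Gaussian. Now apply Lemma 2(a), using $\|\xi\|\le\Delta\sqrt{\tilde M}/2$ and $W=O_P(\sqrt S)$. ∎

### Proof of Theorem 1

(a) For $h=x-x^*$ we have $f(h)\le\kappa\eta$, so (A.1) gives
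$$\|h_{T^c}\|_1/\sqrt S\le\kappa'r-\kappa a+\kappa\eta.\tag{A.3}$$
If $s\le2\eta/\kappa$, then (A.3) gives $a\le3\eta/\kappa^2$, and hence $\|h\|\le5\eta/\kappa^2$.

Otherwise the right side of (A.3) is at most $3s$. If moreover $a>0$, then $s=r$ and $\kappa a\le(\kappa'+\kappa^2/2)r\le r$. Thus $h\in\mathcal K_{\tau/\kappa}$. Apply Lemma 3 and take $C=C_0(1+\tau)^5e^{\tau^2/2}$.

(b) Compare the objective values at $\hat x$ and $x^*$, using $\|\hat x\|\ge1+a$ and (A.1). This gives
$$\|h_{T^c}\|_1/\sqrt S\le\kappa'r-(1+\kappa)a.$$
Hence $h\in\mathcal K_\tau$, and Lemma 3 applies. ∎

### Proof of Theorem 2

Let $J_*$ and $\Gamma_*$ be the values at $(\alpha_*,\rho_*)$, and fix $\eta>0$.

We first bound the optimal value. With $v$ from Lemma 2(b), set
$$h^0=\delta\big(\alpha_*x^*-\rho_*u+(\sqrt{\Gamma_*}+\eta)v\big).$$
This vector has $a=\delta\alpha_*$ and $r=\delta(\rho_*+o(1))$. Lemmas 2 and 4, together with $\gamma^Tu=O_P(1)$, give
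$$R=\delta\ell\sqrt S\big(\sqrt{\Gamma_*}+o_P(1)\big),\qquad\gamma^Tw\ge\delta\ell\sqrt S\big(\sqrt{\Gamma_*}+\eta-o_P(1)\big).$$
So $R\le\gamma^Tw$ w.h.p.

For $j\in T$ we have $h^0_j=O(\delta)x_j^*+O(\delta/\sqrt S)$. Adding $h^0$ can therefore change the sign of $x_j^*$ only if $|x_j^*|=O(\delta/\sqrt S)$. By (1) there are $o(S)$ such indices, and each contributes $O(\delta/S)$ to the gap in (A.1). It follows that $f(h^0)=\delta(J_*+\eta+o(1))$. Apply Lemma 1(b) to the convex set $\{f\le\delta(J_*+2\eta)\}$ to conclude that w.h.p.
$$f(\hat x-x^*)\le\delta(J_*+2\eta).\tag{A.4}$$

Next we locate the solutions. By Theorem 1, there is a fixed $K$ such that $\|\hat x-x^*\|\le K\delta$ w.h.p. Uniformly over $h$ with $\|h\|\le K\delta$ and $R\le(\gamma^Tw)_+$, Lemmas 2(a) and 4 give
$$\frac{\|h_{T^c}\|_1}{\delta\sqrt S}\ge\sqrt{\Gamma(a/\delta,r/\delta)}-o_P(1).$$
By (A.1), these $h$ satisfy $f(h)/\delta\ge J_*+D(h)-o_P(1)$, where
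$$D(h):=\big[J(a/\delta,r/\delta)-J_*\big]+\kappa_0'\,(r+u^Tw)/\delta.$$
Lemma 1(a) shows that w.h.p. the closed set
$$\{h:\ \|h\|\le K\delta,\ \ f(h)\le\delta(J_*+2\eta),\ \ D(h)\ge3\eta\}$$
contains no feasible point. Since $\eta$ is arbitrary, (A.4) implies $D(\hat x-x^*)=o_P(1)$.

Both terms of $D$ are nonnegative. By Lemma 5 and compactness, the first forces $(a,r)/\delta\to(\alpha_*,\rho_*)$ in probability. This finishes the proof when $\kappa_0=1$. When $\kappa_0<1$, the second term gives $\|w+ru\|^2=2r(r+u^Tw)=o_P(\delta^2)$, as required. ∎

### Proof of Theorem 3

(a) Fix $\eta\in(0,1)$, and put $L=\log(1/\delta)$ and $\beta=(1-\eta)\sqrt{2L}$. Eventually $E_\beta=O(L^{5/2})\delta^{2\eta-\eta^2}\le\delta^\eta$. The error $h=\hat x-x^*$ has $f(h)\le0$, so Lemma 3 shows that w.h.p.
$$\|h\|\le\delta^\eta\qquad\text{or}\qquad\tau a>\beta r.\tag{A.5}$$
In the first case the angle is $o(\kappa_c)$. In the second its tangent is $r/(1+a)\le\tau/\beta=\kappa_c/(1-\eta)$.

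(b) Let $\nu=c\kappa_c$, so that $\nu\to0$ and $\nu\sqrt S\to\infty$. With $e_j$ the coordinate vectors, define
$$p=\frac{e_2+\dots+e_S}{\sqrt{S-1}},\qquad x^*=\sqrt{1-\nu^2}\,e_1+\nu p.$$
Then $\kappa\sim\nu$. Let $A=2/(1-c)$ and consider $h^0=Ae_1+\nu^2v-x^*$. Its parameters $a\to A-1$ and $r\sim A\nu$ are deterministic, and
$$\tau a/r\sim\omega\sqrt{2L},\qquad\omega:=\frac{1+c}{2c}>1.$$
Since $q_i\le rg_i-\tau a$, inequality (A.2) gives $\mathbb ER^2\le M\delta^{\omega^2+o(1)}=o(\nu^4M\delta)$. Thus $R=o_P(\nu^2\ell\sqrt S)$, whereas
$$\gamma^Tw=\nu^2\gamma^Tv+O_P(\nu)\ge(1-o_P(1))\nu^2\ell\sqrt S.$$
Lemma 1(b) shows that $\|\hat x\|_1\le A+\nu^2\sqrt S=o(\nu\sqrt S)$ w.h.p.

Now let $a,r$ be the parameters of $\hat x-x^*$. Then
$$(1+a)\nu-r\le p^T\hat x\le\|\hat x\|_1/\sqrt{S-1}=o(\nu).$$
This excludes the first alternative in (A.5). Hence $a>0$ and $r/(1+a)\ge(1-o(1))\nu$, which proves the angle bound. The second alternative also gives $a\ge(1-\eta)c\,(1+a-o(1))$. Solve for $1+a=\hat x^Tx^*$ and let $\eta\downarrow0$. ∎

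### Proof of Theorem 4

The error vectors of all the programs concerned satisfy $f(h)\le0$. By Lemma 6(a), any such vector with $\|h\|<\zeta/2$ satisfies the $\ell_2$ constraint strictly.

(a) It suffices to show that all solutions of **SAT** satisfy the $\ell_2$ constraint. If $\zeta/\delta\to\infty$, this follows from Theorem 2 and the preceding remark. If $b\alpha_*<0$, Theorem 2 and Lemma 6 give, w.h.p.,
$$\|\xi+\tilde\Phi h\|^2-\|\xi\|^2=2M\delta\,(b\alpha_*+o_P(1))<0.$$

(b) If $a\le r$, then $h\in\mathcal K_\tau$, and Lemma 3 gives $\|h\|\le C\delta$. Otherwise $\|h\|\le2a$. The $\ell_2$ constraint and the Cauchy–Schwarz inequality give
$$\xi^T\tilde\Phi h\le\|\xi\|\,\zeta\sqrt M\le M\Delta\zeta/2.$$
By Lemma 6(b), the left side is at least $Mba/2$ w.h.p. Hence $\|h\|\le2\Delta\zeta/b$.

For the lower bound, a solution of **L2** with $\|h\|<\zeta/2$ has an inactive $\ell_2$ constraint. By convexity it solves **SAT**, and Theorem 3(b) gives $\|h\|\ge a\ge c$ w.h.p.

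(c) In the same way, a solution with $\|h\|<\zeta/2$ minimizes $\|x\|_1$ without constraints. It is therefore $0$, and its error is $1$. ∎

### Proof of Theorem 5

Let $F$ be the objective of **LASSO∞**. The hypotheses imply $S\log N=o(M)$. Gaussian norm bounds give $\sqrt{\tilde M}/2\le f_{\max}\le2\sqrt M$ w.h.p., where the lower bound uses one column outside $T$. Thus $\lambda\ge\ell\sqrt{\tilde M}/2$, $\lambda=O(\sqrt{M\log N})$, and $\lambda\sqrt S=o(M)$. By Lemma 6(b), for all $h$,
$$F(x^*+h)-F(x^*)\ge\xi^T\tilde\Phi h+\lambda\Delta\big(\|h_{T^c}\|_1-\sqrt S\|h\|\big)\ge-M(|b|+o_P(1))\|h\|.\tag{A.6}$$
It therefore suffices to find a point that satisfies the constraints and lowers $F$ by a constant times $M$.

Fix $a$ with $ab<0$ and $|a|\le1/2$. Project each entry of $(1+a)\Phi x^*$ onto the closed quantization cell of the corresponding entry of $\Phi x^*$, and let $d$ be the displacement. We have $d_i=0$ unless $\phi_i^Tx^*$ is within $2\tau|a|$ of a threshold, and always $|d_i|\le2\tau|a|$. Hence $\|d\|^2\le C_1M|a|^3$ w.h.p., with $C_1$ independent of $a$.

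We now use the Gaussian quotient property [16; 6, Chapter 11]. It states that there is an absolute constant $C_2$ such that, for $N\ge2M$, with probability at least $1-e^{-M/C_2}$, every $d\in\mathbb R^M$ equals $\Phi p$ for some $p$ with
$$\|p\|_1\le C_2\|d\|/\sqrt{\log(eN/M)}.$$
The point $x=(1+a)x^*+p$ then satisfies all constraints of **LASSO∞**. Projection onto a cell does not increase the distance to its midpoint, so $\|\tilde\Phi x-\tilde y\|\le\|\xi+a\tilde\Phi x^*\|$. Using $\log(eN/M)\ge c\log N$, we obtain
$$F(x)-F(x^*)\le M\big(ab+a^2+C_3|a|^{3/2}+o_P(1)\big),$$
with $C_3$ independent of $a$. For a sufficiently small fixed $|a|$, this is at most $-M|ab|/2$ w.h.p. By (A.6), every minimizer then has error at least $|a|/4$. ∎
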